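\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{ECS: Exact Constraint Sketching Methods\\ for Linearly Regular Convex Programs}
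\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization over a possibly infinite family of closed convex sets in $\R^n$ that is accessed by sampling. Our hypothesis is linear regularity with constant $\kappa$, the condition under which random projection and penalty methods are known to have $\mathcal{O}(1/k)$ rates. We prove that it makes sketching \emph{exact}: a given minimizer of the full problem is also a minimizer over $p$ sampled sets with probability at least $1-2n(1-1/\kappa)^p$. For smooth convex inequalities that satisfy the corresponding error bound, $n$ can be replaced by $\kappa$. The resulting sketch sizes, about $\kappa\log n$ and $\kappa\log\kappa$, are sharp in the worst case. For general sets and strongly convex objectives, the worst-case squared error of the sketched solution stays of order $\kappa/(\kappa+p)$ until $p$ is a constant fraction of the threshold. We then give a method that passes one aggregated multiplier from each sketch to the next. For a smooth, strongly convex objective it converges linearly in mean square, with a fixed step and a fixed sketch size. For smooth constraints, each iteration solves one quadratic program, and neither the rate nor the sketch size depends on the dimension or on the number of constraints. The proofs also show how strong the hypothesis is: for linear inequalities, its global form forces the feasible set to have at most $\kappa$ facets.
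\end{abstract}

\section{Introduction}
We consider the convex program
\begin{align}\label{eq:main}
x^*\in\argmin_{x\in\R^n} f(x)\quad\textbf{subject to}\quad x\in X_\xi\ \text{ for almost every }\xi\sim\mathcal{D},
\end{align}
where $f:\R^n\to\R$ is convex and each $X_\xi$ is closed and convex. The constraints are available only through independent draws from $\mathcal{D}$. When $f$ is the squared distance to a point and the $X_\xi$ are sketches of a linear system, \eqref{eq:main} is the affine projection problem, which the \textit{Sketch \& Project} (SP) method solves at a linear rate \cite{GR15,GRdual}. Morshed \cite{ALS} introduced penalty and \textit{Augmented Lagrangian Sketching} (ALS) variants of SP, and proposed extending them to linear inequalities and convex sets. The distinctive feature of ALS is that it hands a small multiplier from one sketch to the next.

Outside the affine case, this feature raises a basic question. If $\nabla f(x^*)\neq0$, then $x^*$ is held in place by a Lagrange multiplier that is spread over the whole family of constraints. \emph{Can a small random sketch support this multiplier exactly?} A Monte Carlo average over $p$ constraints reproduces it with squared error of order $1/p$, and known rates for \eqref{eq:main} are of the same order. We show that, under the usual regularity condition, the error drops to zero with high probability once $p$ passes a sharp threshold. We use this to obtain linear convergence.

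\subsection{Related Works}
Randomized projections converge linearly for linear equations \cite{SV09}, for linear inequalities \cite{LL10}, and for linearly regular convex feasibility problems \cite{NRP19}. In the last two cases the limit is some feasible point, which in general does not minimize a given objective.

\paragraph{Random Projection \& Penalty Methods.}
Problem \eqref{eq:main} has been treated by alternating gradient and feasibility steps \cite{Nedic11,WB16,WCLG15,NS22,SN24}, and by proximal or penalty steps \cite{PN18,MR18}. These works assume linear regularity or its version for functional constraints. For strongly convex $f$ their best rates are $\mathcal{O}(1/k)$, unless an interpolation condition such as $\nabla f(x^*)=0$ holds. Several of them allow noisy gradients or nonsmooth data, but the rate is also $\mathcal{O}(1/k)$ in the smooth setting of \cite{SN24}. The recent work \cite{CN26} obtains a linear rate up to a prescribed tolerance. Linear convergence to $x^*$ is known for equality constraints \cite{GRdual,MR19}, and for methods that keep a multiplier for each of finitely many linear inequalities \cite{IDP90}. Cutting-plane methods give linear rates that deteriorate with $n$. We know of no earlier linear rate for sampled smooth inequalities that is free of both $n$ and the number of constraints.

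\paragraph{Constraint Sampling.}
The solution of a strictly convex program with $p$ sampled constraints violates a fresh constraint with probability at most $n/(p+1)$ \cite{Clarkson95,GW01,CC05}. Under global linear regularity, every infeasible point violates a fresh constraint with probability at least $1/\kappa$. Thus $\mathcal{O}(\kappa n)$ samples give the exact solution with constant probability. We reduce the factor $n$ to $\log n$, and to $\log\kappa$ for smooth constraints. For affine subspaces, a bound of this type follows from the matrix Chernoff inequality \cite{Tropp12}. That argument does not apply to inequalities, whose multipliers have sign constraints.

\paragraph{Earlier Ideas Used Here.}
The link between linear regularity and sums of normal cones is developed in \cite{BBL99}. We pass to faces through a chain of exposing vectors, as in facial reduction \cite{BW81}. Lemma \ref{lem:bounded} uses the sampling lemma of \cite{Clarkson95,GW01}; see \cite{HLO23} for a related bound on random convex hulls. The $1/p$ estimate in Theorem \ref{thm:error} is a Maurey-type bound, as in \cite{ABMT20}. Projection onto sampled linearizations appears in \cite{WCLG15}, and summarizing old constraints by one halfspace goes back to \cite{Haugazeau68,Kiwiel83}.

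\subsection{Notation}
Norms are Euclidean; a weighted norm is handled by a change of variables. We write $P_C$ for the projection onto a closed convex set $C$, $C^\circ$ for the polar of a cone, and $t_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. All objects that depend on $\xi$ are assumed measurable, on a complete probability space.

\begin{definition}
The feasible set is $X=\{x: x\in X_\xi\text{ almost surely}\}$. A \emph{sketch of size $p$} is a tuple $\cS=(\xi_1,\dots,\xi_p)$ of independent draws from $\mathcal{D}$. We put $X_\cS=X_{\xi_1}\cap\dots\cap X_{\xi_p}$.
\end{definition}

The set $X$ is closed and convex. Applying its definition to a countable dense subset shows that $X\subset X_\xi$ almost surely. Throughout, $x^*$ is a fixed minimizer of $f$ over $X$.

\paragraph{Contributions.}
Under Assumption \ref{a:sets} (general sets) or Assumption \ref{a:smooth} (smooth inequalities), we prove the following.
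\begin{itemize}
\item A sketch of size $\kappa\log(2n/\delta)$ has $x^*$ as a minimizer with probability at least $1-\delta$. For smooth inequalities, $\kappa\log(2\kappa/\delta)$ suffices in every dimension (Theorem \ref{thm:exact}).
\item In the worst case, no procedure recovers $x^*$ from substantially fewer samples (Theorem \ref{thm:lower}). For general sets, the sketched solution can stay at the Monte Carlo error until $p$ is of order $\kappa\log n$ (Theorem \ref{thm:cutoff}).
\item For smooth, strongly convex $f$, one carried multiplier gives linear convergence with fresh sketches of fixed size (Theorem \ref{thm:linear}). For smooth inequalities, the number of constraint evaluations needed for mean-square error $\varepsilon$ is proportional to $\log(1/\varepsilon)$, with a dimension-free factor.
\end{itemize}
Our iterations solve a projection subproblem exactly, so they cost more than a single random projection. The results matter when the family of constraints is infinite or much larger than $\kappa$. Corollary \ref{cor:poly} describes what this requires of a system of linear inequalities.

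\paragraph{Outline.}
Section \ref{sec:methods} states the assumptions and the two methods. Section \ref{sec:conv} proves exactness and linear convergence. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:special} treats special cases. Standard facts from convex analysis are collected in the Appendix.

\section{Constraint Sketching Approaches}\label{sec:methods}
We use the two customary forms of linear regularity. Both are needed only near $x^*$, and in both $\kappa\geq1$.

\begin{assumption}[general sets]\label{a:sets}
For all $x$ in a neighborhood of $x^*$,
\[
\dist(x,X)^2\leq\kappa\,\E[\dist(x,X_\xi)^2].
\]
\end{assumption}

\begin{assumption}[smooth inequalities]\label{a:smooth}
We have $X_\xi=\{x:g_\xi(x)\leq0\}$, where $g_\xi:\R^n\to\R$ is convex, $\nabla g_\xi$ is $L_g$-Lipschitz, and $\|\nabla g_\xi(x^*)\|\leq1$. For all $x$ in a neighborhood of $x^*$,
\[
\dist(x,X)^2\leq\kappa\,\E[g_\xi(x)_+^2].
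\]
\end{assumption}

The bound on $\nabla g_\xi(x^*)$ is a normalization. A uniform bound $B$ can be absorbed by replacing $g_\xi$ with $g_\xi/B$ and $\kappa$ with $\kappa B^2$.

\subsection{Exact Constraint Sketching (ECS)}
The first method draws a single sketch and solves
\begin{align}\label{eq:ecs}
x_\cS\in\argmin_x f(x)\quad\textbf{subject to}\quad x\in X_\cS.
\end{align}
For $f(x)=\frac12\|x-x_0\|^2$ this is one SP step. To analyze it, we restate the assumptions in terms of multipliers.

\begin{definition}
Let $N$ be the normal cone of $X$ at $x^*$, and let $d=\dim\spn N$. Under Assumption \ref{a:sets}, let $N_\xi$ be the normal cone of $X_\xi$ at $x^*$. Under Assumption \ref{a:smooth}, let $N_\xi=\R_+a_\xi$, where $a_\xi=\nabla g_\xi(x^*)$ if $g_\xi(x^*)=0$ and $a_\xi=0$ otherwise. In both cases put $N_\cS=N_{\xi_1}+\dots+N_{\xi_p}$.
\end{definition}

By convexity,
\begin{align}\label{eq:valid}
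\ip{w}{x-x^*}\leq0\qquad\text{for all }w\in N_\cS,\ x\in X_\cS.
\end{align}

\begin{definition}
Let $C$ be a closed convex cone and $C_\xi$ a random closed convex cone. The pair $(C,C_\xi)$ is \emph{$\kappa$-regular} if $C_\xi\subset C$ almost surely and
\[
\|P_Ch\|^2\leq\kappa\,\E\|P_{C_\xi}h\|^2\qquad\text{for all }h\in\R^n.
\]
\end{definition}

\begin{lemma}\label{lem:cone}
Under either assumption, $(N,N_\xi)$ is $\kappa$-regular. Under Assumption \ref{a:smooth}, we also have
\begin{align}\label{eq:relu}
\|P_Nh\|^2\leq\kappa\,\E[\ip{a_\xi}{h}_+^2]\qquad\text{for all }h\in\R^n.
\end{align}
\end{lemma}

\begin{proof}
The inclusion $X\subset X_\xi$ gives $N_\xi\subset N$. Since $X\subset x^*+N^\circ$, Lemma \ref{lem:moreau} gives
\[
\dist(x^*+th,X)\geq t\|P_Nh\|\qquad(t>0).
\]
Under Assumption \ref{a:sets}, the sets $(X_\xi-x^*)/t$ increase as $t\downarrow0$, and the closure of their union is $N_\xi^\circ$. Hence $\dist(x^*+th,X_\xi)/t$ tends to $\|P_{N_\xi}h\|$, and it is at most $\|h\|$. Under Assumption \ref{a:smooth}, the quotient $g_\xi(x^*+th)_+/t$ tends to $\ip{a_\xi}{h}_+$, and it is at most $\|h\|+L_g\|h\|^2$ for $t\leq1$. In either case, divide the assumed inequality at $x^*+th$ by $t^2$ and use dominated convergence. Finally, $\|a_\xi\|\leq1$ implies $\ip{a_\xi}{h}_+\leq\|P_{N_\xi}h\|$.
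\end{proof}

\subsection{Carried Multiplier Sketching (CMS)}
The second method uses a fresh sketch at every iteration. It keeps two vectors between iterations: the point $x_k$ and a multiplier $z_k$. The multiplier encodes the halfspace
\[
H_k=\{x:\ip{z_k}{x-x_k}\leq0\},
\]
which aggregates the constraints of the previous step. The sampled constraints enter in one of two forms:
\begin{align}
\textbf{exact:}&\quad Q_k=X_\cS,\label{eq:Qexact}\\
\textbf{linearized:}&\quad Q_k=\{x: g_{\xi_j}(x_k)+\ip{\nabla g_{\xi_j}(x_k)}{x-x_k}\leq0,\ j=1,\dots,p\}.\label{eq:Qlin}
\end{align}
The linearized form needs one value and one gradient of each sampled constraint. Its projection step is a quadratic program with $p+1$ linear inequalities.

\begin{algorithm}[h]
\caption{$x_K=\textbf{CMS}(f,\mathcal{D},\eta,p,K)$}\label{alg:cms}
\begin{algorithmic}
\STATE Take any $x_0\in\R^n$ and set $z_0=0$.
\FOR{$k=0,\dots,K-1$}
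\STATE Sample a new sketch $\cS$ of size $p$, form $Q_k$ by \eqref{eq:Qexact} or \eqref{eq:Qlin}, and set
\[
y_k=x_k-\eta\nabla f(x_k),\qquad x_{k+1}=P_{H_k\cap Q_k}(y_k),\qquad z_{k+1}=y_k-x_{k+1}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cut}
Almost surely, $X\subset H_k\cap Q_k$ for all $k$. In particular, the iterates are well defined and $\ip{z_k}{x_k-x^*}\geq0$.
\end{lemma}

\begin{proof}
Both forms of $Q_k$ contain $X_\cS\supset X$, and $H_0=\R^n$. The optimality condition for the projection states that $H_k\cap Q_k\subset H_{k+1}$. The claim follows by induction.
\end{proof}

\begin{remark}
As in ALS \cite{ALS}, a multiplier outlives the sketch that produced it. Here it makes $(x^*,-\eta\nabla f(x^*))$ a fixed point for \emph{every} sketch. Without $H_k$, a sketch with no active constraint would move the iterate away from $x^*$ whenever $\nabla f(x^*)\neq0$.
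\end{remark}

\section{Convergence Theory}\label{sec:conv}
Throughout this section, Assumption \ref{a:sets} or Assumption \ref{a:smooth} holds. We split $N$ into its lineality space $\cL=N\cap(-N)$ and its extreme rays, and show that a sketch captures each part. The starting point is that regularity descends to faces with no loss in the constant.

\begin{lemma}\label{lem:face}
If $(C,C_\xi)$ is $\kappa$-regular and $F$ is a nonempty face of $C$, then $(F,C_\xi\cap F)$ is $\kappa$-regular.
\end{lemma}

\begin{proof}
Suppose $F\neq C$. By Lemma \ref{lem:structure}(i), there is $y\in C^\circ$ such that $C'=C\cap y^\perp$ contains $F$ and has smaller dimension than $C$. Let $K\subset C$ be any closed convex cone. By Lemma \ref{lem:moreau}, for $t\geq0$,
\[
\|P_K(h+ty)\|=\max\{\ip{h}{w}+t\ip{y}{w}: w\in K,\ \|w\|\leq1\}.
\]
This quantity is nonincreasing in $t$ and lies between $\|P_{K\cap y^\perp}h\|$ and $\|h\|$. A maximizer $w_t$ satisfies $-\|h\|\leq t\ip{y}{w_t}\leq0$, so every cluster point of $w_t$ as $t\to\infty$ lies in $K\cap y^\perp$. Since the maximum is at most $\ip{h}{w_t}$, we obtain
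\[
\lim_{t\to\infty}\|P_K(h+ty)\|=\|P_{K\cap y^\perp}h\|.
\]
Apply regularity at $h+ty$, and take this limit with $K=C$ and $K=C_\xi$. By dominated convergence, $(C',C_\xi\cap C')$ is $\kappa$-regular. Since $F$ is a face of $C'$, induction on the dimension completes the proof.
\end{proof}

\begin{lemma}\label{lem:ray}
Let the unit vector $r$ generate an extreme ray of $N\cap\cL^\perp$. With probability at least $1/\kappa$, the cone $N_\xi$ contains a vector $cr+l$ with $c>0$ and $l\in\cL$.
\end{lemma}

\begin{proof}
The set $F=\cL+\R_+r$ is a face of $N$. Lemma \ref{lem:face} with $h=r$ gives $1\leq\kappa\,\E\|P_{N_\xi\cap F}r\|^2$. The integrand is at most one. It vanishes when $N_\xi\cap F\subset\cL$, because $r\perp\cL$.
\end{proof}

\begin{lemma}\label{lem:lin}
With $\ell=\dim\cL$, we have $\PP(\cL\not\subset N_\cS)\leq2\ell(1-1/\kappa)^p$.
\end{lemma}

\begin{proof}
Put $M_j=N_{\xi_j}\cap\cL$ and $M=M_1+\dots+M_p$. For a unit vector $b\in\cL$, define
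\[
h_0(b)=b,\qquad h_j(b)=h_{j-1}(b)-P_{M_j}h_{j-1}(b).
\]
Then $h_j(b)\in\cL$ and $b-h_p(b)\in M$. The space $\cL$ is a face of $N$, so Lemmas \ref{lem:face} and \ref{lem:moreau} give
\[
\E\|h_j(b)\|^2=\E\|h_{j-1}(b)\|^2-\E\|P_{M_j}h_{j-1}(b)\|^2\leq(1-1/\kappa)\,\E\|h_{j-1}(b)\|^2.
\]
Fix an orthonormal basis $b_1,\dots,b_\ell$ of $\cL$. If the convex cone $M$ is not all of $\cL$, then some unit vector $y\in\cL$ satisfies $\ip{y}{w}\leq0$ for all $w\in M$. Choose signs $\sigma_i$ with $\ip{y}{\sigma_ib_i}\geq0$. Then
\[
|\ip{y}{b_i}|\leq\ip{y}{h_p(\sigma_ib_i)}\leq\|h_p(\sigma_ib_i)\|.
\]
Squaring and summing gives
\[
1\leq\sum_{i=1}^{\ell}\left(\|h_p(b_i)\|^2+\|h_p(-b_i)\|^2\right).
\]
The right side has mean at most $2\ell(1-1/\kappa)^p$, and Markov's inequality finishes the proof.
\end{proof}

Regularity also limits the dimension of the normal cone. This is the source of our dimension-free bounds.

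\begin{lemma}\label{lem:dim}
We have $d\leq\kappa\,\E[\dim\spn N_\xi]$. In particular, $d\leq\kappa$ under Assumption \ref{a:smooth}.
\end{lemma}

\begin{proof}
Let $\Pi_\xi$ be the orthogonal projector onto $\spn(N_\xi\cap\cL)$. For an orthonormal basis $b_1,\dots,b_\ell$ of $\cL$, Lemma \ref{lem:face} gives $1\leq\kappa\,\E\|\Pi_\xi b_i\|^2$. Summing over $i$ yields $\ell\leq\kappa\,\E[\operatorname{rank}\Pi_\xi]$.

By Lemma \ref{lem:structure}(ii), the cone $N\cap\cL^\perp$ has linearly independent extreme directions $r_1,\dots,r_{d-\ell}$. Let $t_\xi$ be the number of indices $i$ for which the event of Lemma \ref{lem:ray} occurs with $r=r_i$. Then $d-\ell\leq\kappa\,\E[t_\xi]$. The corresponding $t_\xi$ vectors of $N_\xi$ are linearly independent modulo $\cL$. Therefore $t_\xi+\operatorname{rank}\Pi_\xi\leq\dim\spn N_\xi$, and adding the two estimates proves the lemma.
\end{proof}

We can now prove the main result.

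\begin{theorem}\label{thm:exact}
Let Assumption \ref{a:sets} or Assumption \ref{a:smooth} hold. For every fixed $v\in N$,
\begin{align}\label{eq:exact}
\PP(v\in N_\cS)\geq1-2d\left(1-\frac1\kappa\right)^p.
\end{align}
Here $d\leq n$, and $d\leq\min\{n,\kappa\}$ under Assumption \ref{a:smooth}. With at least the same probability, $x^*$ solves the sketched problem \eqref{eq:ecs}. If $f$ is strictly convex, then $x^*$ is its only solution on this event.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:structure}(ii), we can write $v=l+\sum_{i=1}^{t}c_ir_i$, where $l\in\cL$, $c_i>0$, $t\leq d-\ell$, and each $r_i$ is a unit extreme direction of $N\cap\cL^\perp$. By Lemmas \ref{lem:ray} and \ref{lem:lin}, the following statements hold together, except on an event of probability at most $(t+2\ell)(1-1/\kappa)^p$:
\begin{itemize}
\item $\cL\subset N_\cS$;
\item for each $i$, some $N_{\xi_j}$ contains a positive multiple of $r_i$ modulo $\cL$.
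\end{itemize}
When they hold, every $r_i$ lies in $N_\cS$, and hence so does $v$. Since $t+2\ell\leq2d$, this proves \eqref{eq:exact}. The bound on $d$ is Lemma \ref{lem:dim}.

As $f$ is finite and convex, optimality of $x^*$ provides $v\in N$ with $-v\in\partial f(x^*)$. If $v\in N_\cS$, then \eqref{eq:valid} gives
\[
f(x)\geq f(x^*)-\ip{v}{x-x^*}\geq f(x^*)\qquad\text{for all }x\in X_\cS.\qedhere
\]
\end{proof}

The next result bounds the error at every sketch size. From here on, when $f$ is differentiable, we write $v=-\nabla f(x^*)\in N$ and $G=\|v\|$.

\begin{theorem}\label{thm:error}
If, in addition, $f$ is differentiable and $\mu$-strongly convex, then
\[
\E\|x_\cS-x^*\|^2\leq\frac{G^2}{\mu^2}\min\left\{\frac{\kappa}{\kappa+p},\ 2d\left(1-\frac1\kappa\right)^p\right\}.
\]
\end{theorem}

\begin{proof}
Put $e=x_\cS-x^*$. Since $x^*\in X_\cS$, we have $\ip{\nabla f(x_\cS)}{e}\leq0$. Strong convexity and \eqref{eq:valid} then give
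\[
\mu\|e\|^2\leq\ip{v}{e}\leq\dist(v,N_\cS)\,\|e\|.
\]
As $\dist(v,N_\cS)\leq G$, the second bound follows from \eqref{eq:exact}.

For the first bound, assume $G>0$. Let $h_j$ be $v$ minus its projection onto the closure of $N_{\xi_1}+\dots+N_{\xi_j}$, with $h_0=v$. Then $\ip{v}{h_j}=\|h_j\|^2$, so $\|P_Nh_j\|\geq\|h_j\|^2/G$. Moreover,
\[
\|h_{j+1}\|^2\leq\|h_j\|^2-\|P_{N_{\xi_{j+1}}}h_j\|^2.
\]
By regularity and Jensen's inequality, $u_j=\E\|h_j\|^2/G^2$ satisfies $u_{j+1}\leq u_j-u_j^2/\kappa$. Thus $1/u_{j+1}\geq1/u_j+1/\kappa$ as long as $u_{j+1}>0$. Since $u_0=1$, we get $u_p\leq\kappa/(\kappa+p)$.
\end{proof}

To linearize curved constraints we need multipliers of bounded size, which Theorem \ref{thm:exact} does not provide. A larger sketch does provide them, still independently of $n$.

\begin{lemma}\label{lem:bounded}
Let Assumption \ref{a:smooth} hold, let $v\in N$, and put $q=\lceil8\kappa\min\{n,\kappa\}\rceil$. With probability at least $1-2^{-\lfloor p/q\rfloor}$, there are $\lambda_j\geq0$ such that
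\begin{align}\label{eq:bounded}
v=\sum_{j=1}^p\lambda_j\nabla g_{\xi_j}(x^*),\qquad\lambda_jg_{\xi_j}(x^*)=0,\qquad\sum_{j=1}^p\lambda_j\leq\sqrt{2\kappa}\,\|v\|.
\end{align}
\end{lemma}

\begin{proof}
Assume $v\neq0$ and put $u=v/(\sqrt{2\kappa}\|v\|)$. Let $h$ satisfy $\nu=\|P_Nh\|>0$. Almost surely $\ip{a_\xi}{h}\leq\nu$, so \eqref{eq:relu} gives
\[
\frac{\nu^2}{\kappa}\leq\frac{\nu^2}{2\kappa}+\nu^2\,\PP\left(\ip{a_\xi}{h}>\frac{\nu}{\sqrt{2\kappa}}\right).
\]
Since $\ip{u}{h}\leq\nu/\sqrt{2\kappa}$, we conclude that
\begin{align}\label{eq:depth}
\PP\big(\ip{a_\xi}{h}>\ip{u}{h}\big)\geq\frac1{2\kappa}.
\end{align}

Let $u_j$ be the projection of $u$ onto $\conv\{0,a_{\xi_1},\dots,a_{\xi_j}\}$. Suppose $u_q\neq u$, and put $h=u-u_q$. Then $\ip{u}{h}>\ip{u_q}{h}\geq0$, so $P_Nh\neq0$. By \eqref{eq:depth}, with conditional probability at least $1/(2\kappa)$ the next draw satisfies $\ip{a_{\xi_{q+1}}-u_q}{h}>0$. This forces $u_{q+1}\neq u_q$.

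On the other hand, all these points lie in a space of dimension $d$. By Carath\'eodory's theorem, $u_{q+1}$ is a convex combination of at most $d+1$ of the generators. Deleting any other draw leaves the projection unchanged. By exchangeability, $\PP(u_{q+1}\neq u_q)\leq(d+1)/(q+1)$. Using Lemma \ref{lem:dim}, we obtain
\[
\PP(u_q\neq u)\leq\frac{2\kappa(d+1)}{q+1}\leq\frac12.
\]
If $u_q=u$, then rescaling and discarding the terms with $a_{\xi_j}=0$ gives \eqref{eq:bounded}. The sketch contains $\lfloor p/q\rfloor$ independent groups of size $q$, and one successful group is enough.
\end{proof}

We turn to Algorithm \ref{alg:cms}. Define $z^*=\eta v$ and
\[
\cV_k=\|x_k-x^*\|^2+\tfrac12\|z_k-z^*\|^2+2\ip{z_k}{x_k-x^*}.
\]
All three terms are nonnegative by Lemma \ref{lem:cut}.

\begin{lemma}\label{lem:step}
Let $f$ be $\mu$-strongly convex with $L_f$-Lipschitz gradient, and let $0<\eta\leq1/(2L_f)$. Every step satisfies $\cV_{k+1}\leq8\cV_k$. If a step satisfies
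\begin{align}\label{eq:good}
\ip{z^*}{x_{k+1}-x^*}\leq\tfrac18\|x_{k+1}-x_k\|^2,
\end{align}
then $\cV_{k+1}\leq(1-\eta\mu)\cV_k$.
\end{lemma}

\begin{proof}
Write
\[
e_k=x_k-x^*,\qquad \zeta_k=z_k-z^*,\qquad s_k=\ip{z_k}{e_k},\qquad \Delta=\nabla f(x_k)-\nabla f(x^*).
\]
The update gives
\begin{align}\label{eq:split}
e_{k+1}+\zeta_{k+1}=e_k-\eta\Delta.
\end{align}
By Lemma \ref{lem:coco}, $2\ip{\Delta}{e_k}\geq\mu\|e_k\|^2+\|\Delta\|^2/L_f$. Taking squared norms in \eqref{eq:split} and using $\eta\leq1/(2L_f)$, we find
\begin{align}\label{eq:energy}
\|e_{k+1}\|^2+\|\zeta_{k+1}\|^2+2s_{k+1}\leq(1-\eta\mu)\|e_k\|^2-\eta^2\|\Delta\|^2+2\ip{z^*}{e_{k+1}}.
\end{align}

Suppose \eqref{eq:good} holds. By \eqref{eq:split}, $x_{k+1}-x_k=-\eta\Delta-\zeta_{k+1}$, so
\[
2\ip{z^*}{e_{k+1}}\leq\tfrac12\eta^2\|\Delta\|^2+\tfrac12\|\zeta_{k+1}\|^2.
\]
Substituting in \eqref{eq:energy} gives $\cV_{k+1}\leq(1-\eta\mu)\|e_k\|^2\leq(1-\eta\mu)\cV_k$.

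For an arbitrary step we use the carried multiplier. The inclusion $x_{k+1}\in H_k$ means that $\ip{z_k}{e_{k+1}}\leq s_k$. Hence
\[
2\ip{z^*}{e_{k+1}}\leq2s_k-2\ip{\zeta_k}{e_{k+1}}\leq2s_k+2\|\zeta_k\|^2+\tfrac12\|e_{k+1}\|^2.
\]
Now \eqref{eq:energy} yields
\[
\tfrac12\cV_{k+1}\leq\tfrac12\|e_{k+1}\|^2+\|\zeta_{k+1}\|^2+2s_{k+1}\leq\|e_k\|^2+2\|\zeta_k\|^2+2s_k\leq4\cV_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:linear}
Let $f$ be $\mu$-strongly convex with $L_f$-Lipschitz gradient, and let $G=\|\nabla f(x^*)\|$. Run Algorithm \ref{alg:cms} with $\eta>0$ in one of the following settings.
\begin{enumerate}
\item[(a)] Assumption \ref{a:sets} holds, the exact form is used, and
\[
\eta\leq\frac1{2L_f},\qquad p\geq\kappa\log\frac{32n}{\eta\mu}.
\]
\item[(b)] Assumption \ref{a:smooth} holds, the exact form is used, and
\[
\eta\leq\frac1{2L_f},\qquad p\geq\kappa\log\frac{32\kappa}{\eta\mu}.
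\]
\item[(c)] Assumption \ref{a:smooth} holds, the linearized form is used, and
\[
\eta\leq\frac1{2L_f+6\sqrt\kappa\,GL_g},\qquad p\geq\big\lceil8\kappa\min\{n,\kappa\}\big\rceil\left\lceil\log_2\frac{16}{\eta\mu}\right\rceil.
\]
\end{enumerate}
Then, for every starting point $x_0$ and every $k\geq0$,
\[
\E\|x_k-x^*\|^2\leq\left(1-\frac{\eta\mu}{2}\right)^k\left(\|x_0-x^*\|^2+\frac{\eta^2G^2}{2}\right).
\]
\end{theorem}

\begin{proof}
In settings (a) and (b), call a sketch \emph{good} if $v\in N_\cS$. By \eqref{eq:valid}, a good sketch gives $\ip{z^*}{x_{k+1}-x^*}\leq0$, so \eqref{eq:good} holds.

In setting (c), call a sketch good if \eqref{eq:bounded} holds. Since $x_{k+1}$ satisfies the linearized constraints, Lemma \ref{lem:coco} gives
\[
g_{\xi_j}(x_{k+1})\leq\tfrac12L_g\|x_{k+1}-x_k\|^2\qquad(j=1,\dots,p).
\]
For a good sketch, convexity and \eqref{eq:bounded} then imply
\[
\ip{z^*}{x_{k+1}-x^*}\leq\eta\sum_{j=1}^p\lambda_jg_{\xi_j}(x_{k+1})\leq\frac{\eta\sqrt{2\kappa}\,GL_g}{2}\|x_{k+1}-x_k\|^2.
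\]
The coefficient is at most $\sqrt2/12<1/8$, so \eqref{eq:good} holds again.

Whether a sketch is good does not depend on the earlier iterations. By Theorem \ref{thm:exact} in (a) and (b), and by Lemma \ref{lem:bounded} in (c), it fails to be good with probability at most $\eta\mu/16$. Lemma \ref{lem:step} therefore gives
\[
\E[\cV_{k+1}\mid x_k,z_k]\leq\left(1-\eta\mu+8\cdot\frac{\eta\mu}{16}\right)\cV_k.
\]
It remains to note that $\cV_k\geq\|x_k-x^*\|^2$ and $\cV_0=\|x_0-x^*\|^2+\eta^2G^2/2$.
\end{proof}

\begin{remark}
Put $\chi=(L_f+\sqrt\kappa\,GL_g)/\mu$, where $G$ may be replaced by any upper bound. In setting (c), with the largest allowed step and the smallest allowed sketch, mean-square error $\varepsilon<\cV_0/2$ is reached after
\[
\mathcal{O}\big(\chi\log(\cV_0/\varepsilon)\big)\ \text{ gradients of }f\quad\text{and}\quad\mathcal{O}\big(\kappa^2\chi\log(2\chi)\log(\cV_0/\varepsilon)\big)\ \text{ constraint evaluations}.
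\]
Each sampled constraint is evaluated at one point and then discarded. For affine constraints the two forms of $Q_k$ coincide, so the smaller sketch size in (b) applies.
\end{remark}

\section{Sampling Lower Bounds}\label{sec:lower}
Theorem \ref{thm:exact} succeeds with probability tending to one when $n(1-1/\kappa)^p\to0$. We first show that every procedure fails in the worst case when this quantity tends to infinity. The same holds for smooth constraints, with $\min\{n,\lfloor\kappa\rfloor\}$ in place of $n$. Thus the leading constants in the thresholds are sharp.

\begin{theorem}\label{thm:lower}
Fix $n$, $p$ and $\kappa>1$. Consider any procedure, possibly randomized, that is given $f$ and a full description of $p$ sampled constraints.
\begin{enumerate}
\item[(a)] There is a best approximation problem satisfying Assumption \ref{a:sets} on which it returns $x^*$ with probability at most $1/\big(n(1-1/\kappa)^p\big)$.
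\item[(b)] There is such a problem satisfying Assumption \ref{a:smooth}, with affine constraints, on which it returns $x^*$ with probability at most $1/\big(\min\{n,\lfloor\kappa\rfloor\}(1-1/\kappa)^p\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=n$ in (a) and $m=\min\{n,\lfloor\kappa\rfloor\}$ in (b). Draw $b$ uniformly from $[0,1]^m$. Put $f(x)=\frac12\|x-2\cdot\one\|^2$ and
\[
X_T=\{x:x_i\leq b_i\text{ for all }i\in T\}
\]
for a random set $T\subset\{1,\dots,m\}$ independent of $b$. In (a), each index belongs to $T$ independently with probability $1/\kappa$. In (b), $T$ equals each singleton $\{i\}$ with probability $1/\kappa$ and is otherwise empty; the constraint function is $x_i-b_i$ or the constant $-1$, respectively. In both cases the regularity inequality holds with equality at every $x$, and $x_i^*=b_i$ for $i\leq m$.

Let $Y$ count the indices that occur in no sampled set. Then $\E Y=m(1-1/\kappa)^p$. The indicators that make up $Y$ have nonpositive covariances, so $\operatorname{Var}Y\leq\E Y$. Chebyshev's inequality gives $\PP(Y=0)\leq1/\E Y$. If $Y>0$, some coordinate of $x^*$ is still uniformly distributed given the data, and the procedure returns $x^*$ with probability zero. The success probability averaged over $b$ is at most $1/\E Y$, so the same bound holds for some $b$.
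\end{proof}

For affine subspaces, the error of the sketched solution decays like $(1-1/\kappa)^p$ from the first sample on, in every dimension. One might expect the same for general convex sets, with $\log n$ needed only for exactness. The next result shows that this is false, and that the first bound in Theorem \ref{thm:error} has the correct order.

\begin{theorem}\label{thm:cutoff}
There is an absolute constant $n_0$ with the following property. For all $n\geq n_0$ and $\kappa\geq18$, there is a best approximation problem with $G=\mu=1$ that satisfies Assumption \ref{a:sets} at every $x$, and for which
\[
\PP\left(\|x_\cS-x^*\|^2\geq\frac1{144}\cdot\frac{\kappa}{\kappa+p}\right)\geq\frac14\qquad\text{for every }p\leq\frac{\kappa\log n}{100}.
\]
\end{theorem}

\begin{proof}
Put $m=n-1$, $R=\lfloor\frac12\log_2m\rfloor$ and $\beta=1/(2R)$. For large $n$ we have $\beta\geq4/m$. Write points as $(t,y)\in\R\times\R^m$, and let $e_i$ be the coordinate vectors of $\R^m$. Define
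\[
C=\{(t,y):t\geq0,\ y_i\geq-\beta t\text{ for all }i\},\qquad u=(1,-\beta\one).
\]
Let $J$ be a uniform index in $\{1,\dots,m\}$, and let $T$ be an independent uniform subset. Let $C_{J,T}\subset C$ be the polyhedral cone generated by
\begin{align}\label{eq:gens}
u,\qquad(0,e_i)\ \ (i\in T),\qquad(1,e_J-z)\ \ (z\in[0,\beta]^m).
\end{align}

\emph{Regularity.} We claim that every $w\in C$ is the mean of a random vector $\hat w\in C_{J,T}$ with $\E\|\hat w\|^2\leq18\|w\|^2$. Write $y_T$ for $y$ with the coordinates outside $T$ set to zero. For $w=(0,y)$ with $y\geq0$, take $\hat w=(0,2y_T)$, whose second moment is $2\|y\|^2$.

Next consider $w=(1,-z)$ with $z\in[0,\beta]^m$, and let $B=\{i:z_i\leq\beta/2\}$. If $|B|<m/2$, then $m\beta^2\leq8\|z\|^2$. In this case take
\[
\hat w=u+\big(0,2(\beta\one-z)_T\big).
\]
It has mean $w$ and second moment $1+\|z\|^2+\|\beta\one-z\|^2\leq9\|w\|^2$. If $|B|\geq m/2$, then $z'=z+\one_B/|B|$ lies in $[0,\beta]^m$. In this case take
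\[
\hat w=\frac m{|B|}(1,e_J-z')\ \text{ if }J\in B,\qquad\hat w=0\ \text{ otherwise}.
\]
It has mean $w$ and second moment at most $2(2+\|z\|^2)\leq4\|w\|^2$. A general element of $C$ is the orthogonal sum of a vector of the first kind and a nonnegative multiple of a vector of the second kind. Adding the two random vectors costs at most a factor of two, which proves the claim.

For $w=P_Ch$, the claim and the Cauchy--Schwarz inequality give
\[
\|w\|^2=\E\ip{h}{\hat w}\leq\E\big[\|P_{C_{J,T}}h\|\,\|\hat w\|\big]\leq\big(18\,\E\|P_{C_{J,T}}h\|^2\big)^{1/2}\|w\|.
\]
Thus $(C,C_{J,T})$ is $18$-regular. Let $X_\xi=C_{J,T}^\circ$ with probability $18/\kappa$, and let $X_\xi=\R^n$ otherwise. By Lemma \ref{lem:moreau}, $X=C^\circ$ and Assumption \ref{a:sets} holds everywhere. Take $f(x)=\frac12\|x-v\|^2$ with $v=(1,0)\in C$. Then $x^*=0$ and $x_\cS=P_{X_\cS}v$.

\emph{The sketched solution.} Let $q$ be the number of nontrivial sets in the sketch, and suppose $q\leq R$. Let $I$ be the set of their indices $J$. Let $U$ consist of the indices that lie neither in $I$ nor in any of their sets $T$. Given $q$ and $I$, the size of $U$ is binomial with parameters $m-|I|$ and $2^{-q}\geq m^{-1/2}$. For large $n$, Chebyshev's inequality shows that $|U|\geq16R^2$ with conditional probability at least $1/2$. On this event put
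\[
x=\left(1,\ -2\cdot\one_I+\frac{2}{\beta|U|}\one_U\right).
\]
We test $x$ against the generators \eqref{eq:gens} of each sampled cone, using $2\beta|I|\leq1$:
\[
\ip{x}{u}=1+2\beta|I|-2\leq0,\qquad\ip{x}{(0,e_i)}\leq0,\qquad\ip{x}{(1,e_J-z)}\leq1-2+2\beta|I|\leq0.
\]
Hence $x\in X_\cS$. Also $\|x\|^2=1+4|I|+16R^2/|U|\leq2+4q$. Since $X_\cS$ is a cone, Lemma \ref{lem:moreau} gives
\[
\|x_\cS\|^2\geq\frac{\ip{v}{x}^2}{\|x\|^2}\geq\frac1{2+4q}.
\]
Finally, $\E q=18p/\kappa$, so $q\leq36p/\kappa$ with probability at least $1/2$. For large $n$ and $p\leq\kappa\log n/100$, this bound implies $q\leq R$. It also implies $2+4q\leq144(\kappa+p)/\kappa$.
\end{proof}

\section{Special Cases}\label{sec:special}

\paragraph{Linear Systems.}
Let $Ax=b$ be consistent, and let $X_\xi=\{x:S_\xi^\top Ax=S_\xi^\top b\}$. Let $Z_\xi$ be the orthogonal projector onto the range of $A^\top S_\xi$, and suppose $\E Z_\xi$ has the same range as $A^\top$. Then Assumption \ref{a:sets} holds with $\kappa=1/\lambda_{\min}^+(\E Z_\xi)$, the reciprocal of the usual SP rate constant, and $d=\operatorname{rank}A$. In this case Theorem \ref{thm:exact} gives the familiar matrix Chernoff sample size $\kappa\log(2d/\delta)$.

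\paragraph{Best Approximation.}
Suppose Assumption \ref{a:sets} holds at every point. Applying Theorem \ref{thm:exact} to $f(x)=\frac12\|x-x_0\|^2$ shows that, for each $x_0$,
\[
\PP\big(P_{X_\cS}x_0=P_Xx_0\big)\geq1-2n(1-1/\kappa)^p.
\]
Thus a single SP step with $\kappa\log(2n/\delta)$ convex sets returns the nearest feasible point with probability at least $1-\delta$. If each $X_\xi$ is an intersection of at most $s$ halfspaces, Lemma \ref{lem:dim} allows $\kappa s$ in place of $n$.

\paragraph{A Simple Side Constraint.}
Many of the works cited above impose $x\in Y$ for a fixed closed convex set $Y$. They assume $\dist(y,X\cap Y)^2\leq\kappa\,\E[\dist(y,X_\xi)^2]$ only for $y\in Y$. For any $x$ and $y=P_Yx$, we have
\begin{align*}
\dist(x,X_\xi\cap Y)^2&\geq\|x-y\|^2+\dist(y,X_\xi)^2,\\
\dist(x,X\cap Y)^2&\leq(1+\kappa)\left(\|x-y\|^2+\dist(y,X\cap Y)^2/\kappa\right).
\end{align*}
So the sets $X_\xi\cap Y$ satisfy Assumption \ref{a:sets} with constant $\kappa+1$, and our results for general sets apply.

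\paragraph{Variational Inequalities.}
The proof of \eqref{eq:exact} does not involve $f$. Suppose $x^*\in X$ satisfies $-\Phi(x^*)\in N$ for a map $\Phi$, and one of the two assumptions holds at $x^*$. Then $x^*$ also solves the variational inequality for $\Phi$ on $X_\cS$, with the probability in \eqref{eq:exact}.

\paragraph{Linear Inequalities.}
For affine constraints and a global error bound, the sketch recovers the whole feasible set. The conclusion therefore holds for all objectives at once, including linear ones.

\begin{corollary}\label{cor:poly}
Let each $g_\xi$ be affine with $\|\nabla g_\xi\|\leq1$, let $X\neq\emptyset$, and suppose that $\dist(x,X)^2\leq\kappa\,\E[g_\xi(x)_+^2]$ for all $x$, where $\kappa\geq1$. Then $X$ is a polyhedron, and its codimension plus its number of facets is at most $\kappa$. Moreover,
\[
\PP(X_\cS=X)\geq1-2\kappa(1-1/\kappa)^p.
\]
\end{corollary}

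\begin{proof}
Lemmas \ref{lem:cone} and \ref{lem:ray}--\ref{lem:dim} apply at every point of $X$. Let $E$ be the affine hull of $X$, and let $\ell$ be its codimension. At every point of $X$, the lineality space $\cL$ of the normal cone is the orthogonal complement of the direction space of $E$.

At a relative interior point of $X$, the normal cone equals $\cL$, and a constraint is active exactly when $g_\xi$ vanishes on $E$. By Lemma \ref{lem:dim}, this happens with probability at least $\ell/\kappa$. By Lemma \ref{lem:lin}, the sampled constraints of this kind have intersection $E$, except with probability at most $2\ell(1-1/\kappa)^p$.

Inside $E$, the set $X$ is the intersection of its tangent halfspaces, by Lemma \ref{lem:structure}(iii). At a point of tangency the normal cone has the form $\cL+\R_+r$. By Lemma \ref{lem:ray}, with probability at least $1/\kappa$ the set $X_\xi\cap E$ is exactly the corresponding halfspace. These events are disjoint for different halfspaces, and disjoint from the event that $g_\xi$ vanishes on $E$. The number $t$ of tangent halfspaces therefore satisfies $t+\ell\leq\kappa$. So $X$ is a polyhedron with $t$ facets. A union bound shows that $X_\cS\neq X$ with probability at most $(t+2\ell)(1-1/\kappa)^p$.
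\end{proof}

In particular, a Euclidean ball of dimension at least two, or a cone of positive semidefinite matrices of order at least two, is never described by a globally linearly regular distribution of halfspaces.

\section{Conclusion}
Under linear regularity, a random sketch supports an exact Lagrange multiplier with high probability once its size passes about $\kappa\log n$, or $\kappa\log\kappa$ for smooth inequalities. These thresholds are sharp in the worst case. For smooth, strongly convex objectives, carrying one multiplier between sketches turns this fact into linear convergence. For smooth inequalities the rate is dimension-free. With exact gradients and smooth data, the $\mathcal{O}(1/k)$ rate of random constraint methods is therefore not a limit imposed by sampling.

\paragraph{Extension.}
We have not determined whether the sketch size of order $\kappa^2$ in Theorem \ref{thm:linear}(c) is necessary. Inexact solution of the projection subproblems, and error bounds of H\"older type, also remain to be studied.

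\appendix
\section{Appendix}
The following facts are standard. The first is Moreau's decomposition, and the last is in \cite[Section 2.1]{Nesterov04}.

\begin{lemma}\label{lem:moreau}
For a closed convex cone $C$ and any $h$, we have the orthogonal decomposition $h=P_Ch+P_{C^\circ}h$, and
\[
\|P_Ch\|=\dist(h,C^\circ)=\max\{\ip{h}{w}:w\in C,\ \|w\|\leq1\}.
\]
\end{lemma}

\begin{lemma}[{\cite[Sections 11, 17 and 18]{Rockafellar70}}]\label{lem:structure}
Let $C$ be a closed convex cone with lineality space $\cL$.
\begin{enumerate}
\item[(i)] If $F\neq C$ is a nonempty face, there is $y\in C^\circ$ with $F\subset y^\perp$ and $C\not\subset y^\perp$.
\item[(ii)] We have $C=\cL+(C\cap\cL^\perp)$. Every element of $C\cap\cL^\perp$ is a nonnegative combination of linearly independent extreme directions of $C\cap\cL^\perp$. The space $\cL$ is a face of $C$, and so is $\cL+\R_+r$ for each such direction $r$.
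\item[(iii)] A closed convex set with nonempty interior is the intersection of its tangent halfspaces, that is, of the supporting halfspaces at those boundary points where the supporting hyperplane is unique.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:coco}
If $\varphi:\R^n\to\R$ is convex with $L$-Lipschitz gradient, then for all $x,y$,
\begin{align*}
\varphi(y)&\leq\varphi(x)+\ip{\nabla\varphi(x)}{y-x}+\tfrac L2\|y-x\|^2,\\
\|\nabla\varphi(x)-\nabla\varphi(y)\|^2&\leq L\ip{\nabla\varphi(x)-\nabla\varphi(y)}{x-y}.
\end{align*}
If $\varphi$ is $\mu$-strongly convex, the last inner product is at least $\mu\|x-y\|^2$.
\end{lemma}

\end{document}
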